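# A SHARP PENALTY GROWTH CONDITION FOR THE KORT–BERTSEKAS MULTIPLIER METHOD

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for the multiplier method of Kort and Bertsekas applies only to limit points which are feasible. We determine when this restriction can be removed, for differentiable convex programs with a Slater point and a nonempty bounded solution set. Let the parameters $\varepsilon_k$ be nonincreasing and let the penalty function $\phi$ satisfy a mild decay condition. Then all bounded runs on all such problems have only optimal limit points if and only if $\phi(\delta/\varepsilon_k)\prod_{j<k}\phi'(-M/\varepsilon_j)$ is bounded away from zero for every $\delta,M>0$. For the exponential penalty this means $\varepsilon_{k+1}/\varepsilon_k\to0$. For the quadratic-reciprocal penalty, the rule $\varepsilon_{k+1}=\varepsilon_k^\nu$, with $\varepsilon_0<1<\nu$, always succeeds exactly when $\nu>2$. With that penalty and any geometric reduction of $\varepsilon_k$, there is a $C^\infty$ problem on which a run converges to a wrong objective value. In contrast, after almost any small linear perturbation of the objective, no reduction of $\varepsilon_k$ is needed.

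## I. Introduction

Multiplier methods with smooth penalty functions reduce an inequality constrained problem to a sequence of unconstrained problems without introducing discontinuous second derivatives. Their multipliers are updated by multiplication. Hence the multiplier of a constraint which has been slack for some time becomes very small, and a later violation of that constraint may go almost unpenalized. The usual remedy is to increase the penalty. This paper determines how fast it has to be increased.

Consider the convex programming problem

$$\text{minimize } f_0(x)\qquad\text{subject to } f_i(x)\le0,\quad i=1,\dots,m. \tag{1}$$

Given positive multipliers $\lambda_i^k$ and a parameter $\varepsilon_k>0$, the method of Kort and Bertsekas [1] finds a point $x^k$ minimizing

$$f_0(x)+\varepsilon_k\sum_{i=1}^m\lambda_i^k\,\phi\big(f_i(x)/\varepsilon_k\big) \tag{2}$$

and then sets

$$\lambda_i^{k+1}=\lambda_i^k\,\phi'\big(f_i(x^k)/\varepsilon_k\big). \tag{3}$$

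Their main result [1, Prop. 4] states that if $\{(x^k,\lambda^k)\}$ is bounded, then a limit point is an optimal solution and Lagrange multiplier pair *provided that its first component is feasible*. They left conditions ensuring feasibility to later work, and suggested that the case $\varepsilon_k\to0$ can be treated like an ordinary penalty method.

Later work has mostly followed two routes. The first regards (3) as a proximal iteration on the dual problem. For $\phi(t)=e^t-1$, Tseng and Bertsekas [2] showed that $\lambda^k$ converges to a Lagrange multiplier and that weighted averages of the $x^k$ approach the solution set. The analysis was extended to other functions in [3], [4], [5], under additional inequalities. In the present notation the usual one is

$$\phi'(t)\ge\exp\big(\phi''(0)\,t\big)\qquad\text{for all } t. \tag{4}$$

Recent work on Bregman multiplier methods [6], [7] also gives ergodic estimates. Such results concern averages rather than the points $x^k$, and (4) excludes the quadratic-reciprocal function which was actually tested in [1]. The second route modifies the method, either by tying a separate parameter to each multiplier [8], [9] or by safeguarding the multipliers [10].

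We leave the method as it is and consider the quantity

$$\Gamma_k(\delta,M)=\phi(\delta/\varepsilon_k)\prod_{j<k}\phi'(-M/\varepsilon_j).$$

Up to a constant, this is the penalty, in units of $\varepsilon_k$, for violating by $\delta$ a constraint which has so far been slack by $M$. We show that the feasibility proviso can be deleted whenever

$$\liminf_{k\to\infty}\Gamma_k(\delta,M)>0\qquad\text{for all }\delta,M>0. \tag{5}$$

Our main result is that (5) is also necessary, if $\{\varepsilon_k\}$ is nonincreasing and $\phi'$ satisfies the decay condition (P6) of Section III. All three examples of $\phi$ in [1] satisfy (P6). Without (P6), condition (5) is still sharp to within a factor $k^5$. To our knowledge no necessary and sufficient condition was previously available.

For the three examples we also remove the boundedness assumption of [1], above explicit thresholds on $\{\varepsilon_k\}$. For the two examples of polynomial growth the threshold is doubly exponential. Below it even the multipliers and the averages of the $x^k$ can fail. Since the pure penalty method converges for any $\varepsilon_k\to0$ [11], the update (3) can destroy convergence.

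The idea of building a convex function around a prescribed trajectory appears in [12] and [13], and a nonconvex example in which unsafeguarded multipliers do harm is given in [14]. The construction used here is an explicit sum of ridge functions. It has to be quantitative, since it must match the sufficient condition.

Section II establishes the properties of the algorithm which hold without any feasibility assumption. Section III contains the construction and the main result. Section IV finds the thresholds for the standard penalty functions. Section V shows that the problems on which the method fails are exceptional.

## II. Basic Properties of the Algorithm

We use the assumptions of [1] throughout. The functions $f_0,\dots,f_m$ are real valued, convex and differentiable on $R^n$. There is a point $\hat x$ with $f_i(\hat x)<0$ for $i=1,\dots,m$, and the solution set of (1) is nonempty and bounded. The function $\phi:R\to R$ satisfies

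(P1) $\phi''(t)>0$ for all $t$,

(P2) $\phi(0)=0$,

(P3) $\phi'(0)=1$,

(P4) $\phi(t)\to-1$ as $t\to-\infty$,

(P5) $\phi'(t)\to\infty$ as $t\to\infty$.

The examples given in [1] are

$$\phi(t)=e^t-1, \tag{6}$$

$$\phi(t)=t+t^2\ \ (t\ge0),\qquad \phi(t)=t/(1-t)\ \ (t<0), \tag{7}$$

$$\phi(t)=t+3t^2/4\ \ (t\ge0),\qquad \phi(t)=(1-t/2)^{-2}-1\ \ (t<0). \tag{8}$$

Function (7) is the quadratic-reciprocal penalty. In general $\phi'$ is an increasing homeomorphism of $R$ onto $(0,\infty)$, and convexity gives

$$t\,\phi'(-t)\le1,\qquad (t/2)\,\phi'(t/2)\le\phi(t)\le t\,\phi'(t)\qquad (t\ge0). \tag{9}$$

The sequence $\{\varepsilon_k\}$ is always positive and bounded, which covers both Algorithms 1 and 2 of [1]. The function (2) attains its minimum [1, Prop. 2]. A *run* is an infinite sequence $\{(x^k,\lambda^k)\}_{k\ge0}$ generated by (2), (3) from some $\lambda^0>0$. We call it *successful* if it is bounded and each of its limit points is an optimal solution and Lagrange multiplier pair.

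Write $c_k=1/\varepsilon_k$, $f=(f_1,\dots,f_m)$ and $s^k=c_kf(x^k)$. Let $f^*$ be the optimal value, and let

$$\psi(\lambda)=\inf_x\{f_0(x)+\langle\lambda,f(x)\rangle\}$$

be the dual functional. The gradient of (2) vanishes at $x^k$, so $x^k$ attains the infimum defining $\psi(\lambda^{k+1})$. Hence for every $\mu\ge0$

$$\psi(\mu)\le\psi(\lambda^{k+1})+\varepsilon_k\langle\mu-\lambda^{k+1},s^k\rangle. \tag{10}$$

Taking $\mu=\lambda^k$ we recover the ascent property of [1] in the form

$$\psi(\lambda^{k+1})-\psi(\lambda^k)\ge\varepsilon_k\sum_i\lambda_i^ks_i^k\big(\phi'(s_i^k)-1\big),\qquad k\ge1, \tag{11}$$

where every term of the sum is nonnegative. Thus $\psi(\lambda^k)$ increases to a limit $\psi_\infty\le f^*$.

The first proposition shows that feasibility is the only point at issue. The limit $\lambda_i^{k+1}s_i^k\to0$ in part (a) is what leads to condition (5).

**Proposition 1:** Every run has the following properties.

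(a) $\{\lambda^k\}$ is bounded, $\lambda^{k+1}-\lambda^k\to0$, and $\lambda_i^{k+1}s_i^k\to0$ for each $i$. Furthermore $f_0(x^k)\to\psi_\infty$.

(b) If $\{\lambda^k\}_{k\in K}\to\bar\lambda$, then $\psi(\bar\lambda)=\psi_\infty$, and $\{s_i^k\}_{k\in K}\to0$ whenever $\bar\lambda_i>0$.

(c) Let $v_k=\max\{1,f_1(x^k),\dots,f_m(x^k)\}$. There is $A>0$ such that $|x^k|\le Av_k$ and $f_i(x^k)\ge-Av_k$ for all $i,k$.

(d) The run is successful if and only if $\limsup_kf_i(x^k)\le0$ for $i=1,\dots,m$.

**Proof:** For $k\ge1$ we have $\psi(\lambda^1)\le\psi(\lambda^k)\le f_0(\hat x)+\langle\lambda^k,f(\hat x)\rangle$, so $\{\lambda^k\}$ is bounded. Let $\lambda^k\to\bar\lambda$ along $K$. Since $\psi$ is upper semicontinuous, $\psi(\bar\lambda)\ge\psi_\infty$, and (10) yields

$$\langle\lambda^{k+1}-\bar\lambda,s^k\rangle\le0\qquad\text{for all }k. \tag{12}$$

The $i$th term of this inner product is $e_i^k=(\lambda_i^k\phi'(s_i^k)-\bar\lambda_i)s_i^k$. We claim that its lower limit along $K$ is nonnegative. If $\bar\lambda_i=0$, then $e_i^k\ge-\lambda_i^k$ by (9). If $\bar\lambda_i>0$, define $t_k$ by $\lambda_i^k\phi'(t_k)=\bar\lambda_i$, so that $t_k\to0$ along $K$. The term $e_i^k$ is negative only when $s_i^k$ lies between $0$ and $t_k$, and then $|e_i^k|\le|\lambda_i^k-\bar\lambda_i||t_k|$. This proves the claim. By (12), every $e_i^k$ tends to zero along $K$.

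If $\bar\lambda_i>0$ and $|s_i^k|\ge\delta>0$, then

$$e_i^k\ge\delta\min\{\lambda_i^k\phi'(\delta)-\bar\lambda_i,\ \bar\lambda_i-\lambda_i^k\phi'(-\delta)\},$$

and the right side has a positive limit along $K$. Hence $s_i^k\to0$ and $\lambda_i^{k+1}\to\bar\lambda_i$ along $K$. If $\bar\lambda_i=0$, then $\lambda_i^{k+1}s_i^k=e_i^k\to0$ and $\lambda_i^{k+1}\le\lambda_i^k\phi'(1)+|e_i^k|\to0$ along $K$. Every subsequence contains such a set $K$, so $\lambda^{k+1}-\lambda^k\to0$ and $\lambda_i^{k+1}s_i^k\to0$ along the whole sequence. Now

$$f_0(x^k)=\psi(\lambda^{k+1})-\varepsilon_k\langle\lambda^{k+1},s^k\rangle\to\psi_\infty.$$

Passing to the limit along $K$ in (10) with $\mu=\bar\lambda$ gives $\psi(\bar\lambda)\le\psi_\infty$. This proves (a) and (b).

The convex function $G=\max\{f_0-f^*,f_1,\dots,f_m\}$ has the solution set as its level set $\{G\le0\}$. Since this set is nonempty and bounded, $|x|\le C(1+\max\{G(x),0\})$ for some $C$ and all $x$. Part (c) follows, because $f_0(x^k)$ is bounded and each $f_i$ has an affine minorant.

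Under the condition in (d), the run is bounded by (c). At any limit point $(\bar x,\bar\lambda)$ the point $\bar x$ is feasible and $f_0(\bar x)=\psi(\bar\lambda)=\psi_\infty$, so both components are optimal. The converse is clear. Q.E.D.

We next show that under a slight additional assumption the multipliers converge, whether or not the run is successful. The entropy distance in the proof is the one used in [2], [5]. We apply it only near a limit point, and this makes (4) unnecessary.

**Proposition 2:** Let $\kappa=\phi''(0)$ and assume that $\phi'(t)=1+\kappa t+O(t^2)$ as $t\to0$. Assume also that either $\inf_k\varepsilon_k>0$, or $(1-\kappa t)\phi'(t)\le1$ for all $t$. Then $\{\lambda^k\}$ converges in every run. In particular it converges for (6), (7) and (8).

**Proof:** Let $\bar\lambda$ be a limit point and put

$$V(\lambda)=\sum_i\big[\lambda_i-\bar\lambda_i-\bar\lambda_i\log(\lambda_i/\bar\lambda_i)\big],$$

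the logarithmic term being omitted when $\bar\lambda_i=0$. With $\rho_i=\phi'(s_i^k)$, inequality (12) gives $V(\lambda^{k+1})-V(\lambda^k)\le\sum_iE_i$, where

$$E_i=\lambda_i^k\big[(1-\kappa s_i^k)\rho_i-1\big]+\bar\lambda_i\big[\kappa s_i^k-\log\rho_i\big].$$

If $\bar\lambda_i>0$ we rewrite this as

$$E_i=(\bar\lambda_i-\lambda_i^{k+1})(\kappa s_i^k-\log\rho_i)-\lambda_i^k(\rho_i\log\rho_i-\rho_i+1).$$

When $\lambda^k$ and $\lambda^{k+1}$ are near $\bar\lambda$, the number $s_i^k$ is small. Then $\kappa s_i^k-\log\rho_i=O((s_i^k)^2)$, while $\rho_i\log\rho_i-\rho_i+1$ is at least a positive multiple of $(s_i^k)^2$. Hence $E_i\le0$ if both vectors lie in a suitable neighborhood $U$ of $\bar\lambda$.

If $\bar\lambda_i=0$, then $E_i\le0$ under the second alternative. For the first alternative, note that $(1-\kappa t)\phi'(t)-1$ is $O(t^2)$ near zero and, by (9), negative for large $|t|$. It is therefore at most $Ct(\phi'(t)-1)$ for some $C$ and all $t$. By (11), the positive part of $E_i$ is then summable over $k$.

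Thus there is a summable sequence $\zeta_k\ge0$ such that $V(\lambda^{k+1})\le V(\lambda^k)+\zeta_k$ whenever $\lambda^k,\lambda^{k+1}\in U$. Since $\lambda^{k+1}-\lambda^k\to0$, for small $\gamma>0$ and large $k$ the inequality $V(\lambda^k)\le\gamma$ puts both vectors in $U$. Choose a large $k$ with $V(\lambda^k)+\sum_{j\ge k}\zeta_j\le\gamma$. By induction $V(\lambda^j)\le\gamma$ for all $j\ge k$. Hence $\lambda^k\to\bar\lambda$.

The functions (6), (7), (8) have $\kappa=1,2,3/2$ respectively, and they satisfy the second alternative by direct calculation. Q.E.D.

## III. The Convergence Criterion

To find out which runs can occur, we consider problems of the special form

$$\text{minimize }F(w,z)\qquad\text{subject to } w\le0,\quad z\le0, \tag{13}$$

where $x=(w,z)\in R\times R^r$. We write $\lambda=(\alpha,\beta)$ accordingly. If $F$ is convex, continuously differentiable and coercive, then (13) satisfies the assumptions of Section II.

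Here the constraint values are the coordinates themselves, so a prescribed sequence $\{x^k\}$ determines its multipliers by

$$\lambda_i^{k+1}=\lambda_i^k\,\phi'(c_kx_i^k). \tag{14}$$

We shall let $w$ move monotonically, so that it records the iteration number. If $\beta$ changes little in comparison with $\alpha$, the variable $z$ can then be sent wherever we wish.

**Proposition 3:** Let $x^k=(w_k,z^k)$ be a sequence with $|z_i^k|\le Z$, where $Z>0$. Suppose that the $w_k$ are all positive or all negative, and that $h_k=|w_k|-|w_{k+1}|>0$. Define $\lambda^k$ by (14) from some $\lambda^0>0$, and write $d^j=\lambda^{j+2}-\lambda^{j+1}=(a_j,b^j)$. Assume that $\{\alpha_k\}$ is bounded and

$$4Z\|b^j\|_1\le|a_j|\,h_j\qquad\text{for all }j\ge0. \tag{15}$$

Then $\lambda^k$ converges to a vector $\lambda^\infty$, and there is a coercive convex $C^1$ function $F$ for which $\{(x^k,\lambda^k)\}$ is the only run on (13) starting from $\lambda^0$. The function $F(x)+\langle\lambda^\infty,x\rangle$ is nonnegative and tends to zero along $\{x^k\}$. If $\sum_j|a_j|h_j^{-N}<\infty$ for every $N$, then $F$ is $C^\infty$.

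**Proof:** Each $a_j$ is nonzero and has the sign of the $w_k$. Thus $\{\alpha_k\}$ is monotone and $\sum_j|a_j|<\infty$. By (15), $|d^j|\le C|a_j|$, so $\sum_j|d^j|<\infty$ and $\lambda^\infty$ exists. Put

$$\tau_j=|a_j|\big(|w_{j+1}|+h_j/4\big),\qquad \eta_j=|a_j|h_j/2.$$

By (15), $\langle d^j,x^k\rangle$ differs from $|a_j||w_k|$ by at most $|a_j|h_j/4$. Therefore

$$\langle d^j,x^k\rangle\ge\tau_j+\eta_j\quad(k\le j),\qquad \langle d^j,x^k\rangle\le\tau_j\quad(k>j). \tag{16}$$

Let $\chi$ be a convex $C^\infty$ function on $R$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. With $B=\sup_k|x^k|$ define

$$F(x)=-\langle\lambda^\infty,x\rangle+\sum_{j=0}^\infty\eta_j\,\chi\!\left(\frac{\langle d^j,x\rangle-\tau_j}{\eta_j}\right)+\chi\big(|x|^2-B^2\big).$$

The $j$th term of the series is convex and nonnegative, vanishes at the origin, and has a gradient of norm at most $|d^j|$. Hence $F$ is convex and $C^1$, and the last term makes it coercive. By (16),

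$$\nabla F(x^k)=-\lambda^\infty+\sum_{j\ge k}d^j=-\lambda^{k+1},\qquad 0\le F(x^k)+\langle\lambda^\infty,x^k\rangle\le B\sum_{j\ge k}|d^j|.$$

The first relation and (14) show that the gradient of (2) vanishes at $x^k$. For problem (13) the function (2) is strictly convex, so $x^k$ is its only minimizer.

Finally, for $N\ge2$ the derivatives of order $N$ of the $j$th term are bounded by $C_N|d^j|^N\eta_j^{1-N}\le C_N'|a_j|h_j^{1-N}$. This gives the last assertion. Q.E.D.

By Proposition 1(a), in any run $\lambda_i^{k+1}f_i(x^k)=o(\varepsilon_k)$. The next proposition is nearly a converse. Once the multipliers $\beta^k$ are slightly smaller than $\varepsilon_k$, the corresponding constraint values can be arbitrary.

**Proposition 4:** Let $\{\varepsilon_k\}$ be nonincreasing and let $\{z^k\}$ be any bounded sequence in $R^r$. Suppose that the vectors $\beta^k>0$ given by (14) satisfy

$$\|\beta^{k+1}\|_1\le C\varepsilon_k(k+1)^{-5}\qquad\text{for all }k. \tag{17}$$

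Then the hypotheses of Proposition 3 for a $C^1$ function hold with $w_k=\varepsilon_k(k+1)^{-2}$ and any sufficiently large $\alpha_0$.

**Proof:** We have $\alpha_{k+1}=\alpha_k\phi'((k+1)^{-2})$. On $[0,1]$ the function $\phi'(t)-1$ lies between two positive multiples of $t$. Hence $\{\alpha_k\}$ is increasing and bounded, and $a_j\ge\gamma\alpha_0(j+2)^{-2}$ with $\gamma>0$ depending only on $\phi$. Also

$$h_j\ge\varepsilon_j\big[(j+1)^{-2}-(j+2)^{-2}\big]\ge\varepsilon_j(j+2)^{-3}.$$

On the other hand $\|b^j\|_1\le2C\varepsilon_j(j+1)^{-5}\le64C\varepsilon_j(j+2)^{-5}$. Thus (15) holds when $\gamma\alpha_0\ge256ZC$. Q.E.D.

The factor $(k+1)^{-5}$ can be absorbed into the constant $M$ of (5) if $\phi$ has the following property.

(P6) $\displaystyle\limsup_{t\to\infty}\phi'(-Dt)/\phi'(-t)<1$ for some $D>1$.

This holds for (6), (7), (8), and whenever $\phi'(-t)$ lies between two positive multiples of a negative power of $t$ for large $t$. We can now prove the main result.

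**Proposition 5:** Let $\phi$ satisfy (P1)–(P5).

(a) If (5) holds, then on every problem (1) every run along which the values $f_i(x^k)$ are bounded below is successful. In particular every bounded run is successful.

(b) Suppose that $\{\varepsilon_k\}$ is nonincreasing and that $\liminf_kk^5\Gamma_k(\delta,M)=0$ for some $\delta,M>0$. Then there is a problem (13) with two variables and a bounded run on it which has an infeasible limit point.

(c) If $\{\varepsilon_k\}$ is nonincreasing and (P6) holds, then (5) is necessary and sufficient for every bounded run on every problem (1) to be successful.

**Proof:** (a) Let $f_i(x^j)\ge-M$ for all $i,j$, where $M>0$. If $f_i(x^k)\ge\delta>0$, then by (3) and (9)

$$\lambda_i^{k+1}s_i^k\ge\lambda_i^k\phi(s_i^k)\ge\lambda_i^0\,\Gamma_k(\delta,M).$$

By Proposition 1(a) and (5), this can happen for only finitely many $k$. Proposition 1(d) now applies.

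(b) Take $r=1$ and $\beta^0=1$. We set $z^k=\delta/2$ at indices $k_1<k_2<\cdots$, to be chosen successively, and $z^k=-M$ at all other indices. Put $Q_k=(k+1)^5c_k\beta^{k+1}$.

Suppose that the indices preceding $k_i$ have been chosen. If a later index $k$ is taken as $k_i$, then $\beta^k=C_i\prod_{j<k}\phi'(-Mc_j)$, where $C_i$ does not depend on $k$. By (9),

$$Q_k=(k+1)^5c_k\,\phi'(\delta c_k/2)\,\beta^k\le(2C_i/\delta)(k+1)^5\,\Gamma_k(\delta,M).$$

We can therefore choose $k_i$ so that $Q_{k_i}\le1$.

Now let $k_i<k<k_{i+1}$ and $\rho=\phi'(-Mc_0)<1$. By (9), $c_k\beta^{k+1}\le\beta^k/M$. Moreover

$$\beta^k\le\rho^{\,k-k_i-1}\beta^{k_i+1}\le\rho^{\,k-k_i-1}\varepsilon_0(k_i+1)^{-5}.$$

Since $k+1\le(k_i+1)(k-k_i+1)$, it follows that

$$Q_k\le(\varepsilon_0/M)\,(k-k_i+1)^5\rho^{\,k-k_i-1}.$$

Hence $\{Q_k\}$ is bounded, which is (17). Propositions 3 and 4 yield a bounded run in which $\{x^k\}$ has the infeasible limit point $(0,\delta/2)$.

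(c) Sufficiency is part (a). Suppose that $\liminf_k\Gamma_k(\delta,M)=0$. The ratio $\phi'(-Dt)/\phi'(-t)$ is continuous and less than one for $t>0$. By (P6) its supremum $\rho$ over $t\ge Mc_0$ is less than one. Hence $\Gamma_k(\delta,DM)\le\rho^k\Gamma_k(\delta,M)$, and part (b) applies with $DM$ in place of $M$. Q.E.D.

Notice that if $\{\varepsilon_k\}$ is nonincreasing with a positive limit, then $\Gamma_k$ decreases at least geometrically. Part (b) then applies to every $\phi$, whether or not (P6) holds. Part (a) needs no monotonicity, and so it also covers parameters chosen during the computation.

## IV. Thresholds for the Standard Penalty Functions

For the functions (6), (7), (8) the criterion can be made explicit, and above the threshold no boundedness assumption is needed. We begin with the exponential function. The positive half of the next proposition is closely related to the ergodic theorem of [2], since under its hypothesis the last iterate carries almost all the weight of the average.

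**Proposition 6:** Let $\phi(t)=e^t-1$ and let $\{\varepsilon_k\}$ be nonincreasing. If $\varepsilon_{k+1}/\varepsilon_k\to0$, then every run on every problem (1) is successful. Otherwise there is a problem (13) with two variables and $F\in C^\infty$, and a bounded run on it which has an infeasible limit point.

**Proof:** Put $T_k=\sum_{j<k}c_j$. If $\varepsilon_{k+1}/\varepsilon_k\to0$, then $T_k=o(c_k)$. Since $\{\lambda^k\}$ is bounded, $\sum_{j\le k}c_jf_i(x^j)\le C$. Proposition 1(c) gives

$$f_i(x^k)\le\big(C+AT_k\max_{j<k}v_j\big)/c_k=o(1)\max_{j<k}v_j.$$

Hence $v_k\le\max_{j<k}v_j$ for large $k$, so $\{v_k\}$ is bounded. The same inequality now gives $\limsup_kf_i(x^k)\le0$, and the run is successful.

In the contrary case there is $D\ge1$ such that $c_k\le DT_k$ for infinitely many $k$. Take $r=1$ and $\beta^0=1$. Set $z^k=1$ at indices $k_1<k_2<\cdots$ selected from these, and $z^k=-2D-2$ elsewhere. Put

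$$Q_k=\beta^{k+1}e^{T_{k+1}}=\exp\sum_{j\le k}c_j(z^j+1).$$

If $k$ is taken as $k_i$, then

$$Q_k=C_i\exp\big(2c_k-(2D+1)T_k\big)\le C_ie^{-c_0k},$$

with $C_i$ depending only on the earlier choices. We may thus arrange that $Q_{k_i}\le e^{-c_0k_i/2}$. At the other indices $Q_k\le e^{-c_0}Q_{k-1}$. Hence $Q_k=O(e^{-c_0k/2})$.

Now take $w_k=-(k+2)/(2k+2)$, so that $-1\le w_k<-1/2$ and $h_j=1/[2(j+1)(j+2)]$. Then

$$(1-e^{-c_0/2})\,\alpha_0e^{-T_{j+1}}\le|a_j|\le\alpha_0e^{-T_{j+1}/2},\qquad |b^j|\le(Q_j+Q_{j+1})e^{-T_{j+1}}.$$

Thus (15) holds for large $\alpha_0$, and $\sum_j|a_j|h_j^{-N}<\infty$ for all $N$. Proposition 3 completes the proof. Q.E.D.

We turn to functions of polynomial growth. Suppose that for some $p>0$ and $q>1$ the ratios

$$\phi'(t)/t^p\qquad\text{and}\qquad\phi'(-t)/t^{-q} \tag{18}$$

are bounded and bounded away from zero for $t\ge1$. Define

$$\nu^*=1+\frac{q}{p+1}.$$

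For (7) we have $p=1$, $q=2$ and $\nu^*=2$. For (8) we have $p=1$, $q=3$ and $\nu^*=5/2$. Below this critical order the failure is much more serious than a single infeasible limit point.

**Proposition 7:** Let $\phi$ satisfy the bounds on (18), and let $\{\varepsilon_k\}$ be nonincreasing with limit zero.

(a) If $\varepsilon_{k+1}\le\varepsilon_k^\nu$ for some $\nu>\nu^*$ and all large $k$, then every run on every problem (1) is successful.

(b) If $\varepsilon_{k+1}=\varepsilon_k^{\nu^*}$ for all $k$, then some bounded run on some problem (13) has an infeasible limit point.

(c) Suppose that $\varepsilon_{k+1}\ge\varepsilon_k^\nu$ for some $\nu\in(1,\nu^*)$ and all large $k$. Then there is a problem (13) and a bounded run on it such that the convex hull of $\{x^k\}$ is at positive distance from the feasible set, $\lambda^k\to\lambda^\infty$, and

$$\lim_kf_0(x^k)=\psi(\lambda^\infty)\le f^*-1.$$

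If $\varepsilon_k=\varepsilon_0\theta^k$ with $0<\theta<1$, the objective can be taken to be $C^\infty$.

**Proof:** Put $\ell_k=\log c_k$, so that $\ell_k\to\infty$.

(a) Let $L_k=\log(c_kv_k)\ge\ell_k$ and $S_k=\sum_{j<k}L_j$. By Proposition 1(c) and (18),

$$\log\lambda_i^k\ge-qS_k-O(k).$$

Fix $\delta\in(0,1]$ and suppose that $\max_if_i(x^k)\ge\delta$. For a maximizing index we have $s_i^k\ge\delta c_kv_k$. Since $\lambda_i^ks_i^k\phi'(s_i^k)$ is bounded, we obtain $(p+1)L_k\le qS_k+O(k)$, that is,

$$L_k\le(\nu^*-1)S_k+O(k). \tag{19}$$

Taking $\delta=1$, we see that for each $k$ either $L_k=\ell_k$ or (19) holds. For large $k$ we have $\ell_{k+1}\ge\nu\ell_k>0$, so $k/\ell_k\to0$. The ratios $R_k=S_k/\ell_k$ are eventually positive and satisfy

$$\nu R_{k+1}\le\max\{R_k+1,\ \nu^*R_k+o(1)\}.$$

Since $\nu>\nu^*>1$, they are bounded. Their upper limit $\bar R$ satisfies $\nu\bar R\le\max\{\bar R+1,\nu^*\bar R\}$, whence $\bar R\le1/(\nu-1)$.

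If $\max_if_i(x^k)\ge\delta$ held infinitely often, division of (19) by $\ell_k$ would give $1\le(\nu^*-1)/(\nu-1)$, which is false. By Proposition 1(d) the run is successful.

(b) Here $q\sum_{j<k}\ell_j=(p+1)(\ell_k-\ell_0)$. Hence for $M\ge1$

$$\log\Gamma_k(1,M)\le C(k+1)-qk\log M,$$

with $C$ independent of $M$. Proposition 5(b) applies when $M$ is large.

(c) Since $q/(\nu-1)>p+1$, there is an integer $r\ge2$ with

$$q\,(\nu^{-1}+\nu^{-2}+\dots+\nu^{1-r})\ge p+1.$$

We violate the $r$ constraints on $z$ in turn. Let $\beta_i^0=1$, and let $z_i^k=r$ if $k\equiv i\pmod r$ and $z_i^k=-1$ otherwise. Then $\sum_iz_i^k=1$ for every $k$.

Fix $i$. Up to a term $O(k)$, the number $\log\beta_i^{k+1}$ is the sum over $j\le k$ of $p\ell_j$ for $j\equiv i$ and of $-q\ell_j$ for $j\not\equiv i$. Group the terms into blocks of $r$ consecutive indices, each ending at an index $j\equiv i$. Since $\ell_{j-t}\ge\nu^{-t}\ell_j$ for large $j$ and $t<r$, all but finitely many blocks contribute

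$$p\ell_j-q(\ell_{j-1}+\dots+\ell_{j-r+1})\le-\ell_j.$$

For large $k$ the last block contributes at most $-\ell_k$. This is so even if it is incomplete, because $q>1$. Therefore

$$\log\big(c_k\beta_i^{k+1}\big)\le-\sum_{j\le k-r,\ j\equiv i}\ell_j+O(k). \tag{20}$$

As $\ell_j\to\infty$, the right side divided by $k$ tends to $-\infty$, and (17) follows.

Let $F$ be the function given by Propositions 3 and 4, and take as objective

$$f_0(w,z)=F(w,z)+(z_1+\dots+z_r-1)^2.$$

The added term and its gradient vanish at every $x^k$, so the run is unchanged. On the feasible set $F(x)\ge-\langle\lambda^\infty,x\rangle\ge0$ and the added term is at least one. Hence $f^*\ge1$. Since $w_k\to0$ and $\beta^k\to0$, we have $\langle\lambda^\infty,x^k\rangle\to0$, and so $f_0(x^k)\to0$. Proposition 1 gives $\psi(\lambda^\infty)=0$. The convex hull of $\{x^k\}$ lies in the hyperplane $\sum_iz_i=1$, which is at positive distance from the feasible set.

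Finally let $\varepsilon_k=\varepsilon_0\theta^k$ and $L=\log(1/\theta)$. Then (20) gives

$$\log\beta_i^{k+1}\le-Lk^2/(2r)+O(k).$$

Instead of using Proposition 4, take $w_k=-\varepsilon_k^{1-\omega}$ with $0<\omega<1/(qr)$. Then $\{\alpha_k\}$ is decreasing, $h_j$ is a geometric sequence, and

$$\log(|a_j|/\alpha_0)=-\omega qLj^2/2+O(j).$$

Thus (15) holds for large $\alpha_0$, and $\sum_j|a_j|h_j^{-N}<\infty$ for all $N$. Proposition 3 gives a $C^\infty$ function $F$, and the preceding paragraph applies without change. Q.E.D.

By Proposition 2, in the successful cases of Propositions 6 and 7 the whole sequence $\{\lambda^k\}$ converges to a Lagrange multiplier when $\phi$ is one of (6), (7), (8). We remark that $\nu^*$ is the exact threshold for the class of differentiable convex programs considered in [1]. For smoother data we have shown that geometric reduction is insufficient, but we have not determined the threshold.

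## V. Convergence for Almost Every Problem

The preceding results concern the worst case, and they might appear to conflict with the good numerical behavior reported in [1]. We now show that failure requires a degeneracy which almost every linear perturbation removes. The use of such perturbations to obtain generic properties is standard; see for example [15].

For $I\subset\{1,\dots,m\}$, let $P_I$ be the problem of minimizing $f_0$ subject only to the constraints with $i\in I$.

**Proposition 8:** Suppose that each $P_I$ with a finite optimal value has exactly one solution. Then for every $\phi$ satisfying (P1)–(P5) and every bounded $\{\varepsilon_k\}$, every run is successful and $x^k$ converges to the solution of (1).

For any problem (1), this hypothesis holds after $f_0(x)$ is replaced by $f_0(x)-\langle u,x\rangle$, for almost every $u\in R^n$ for which the new problem has a finite value. The vectors giving a finite value include a neighborhood of the origin.

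**Proof:** Let $\lambda^k\to\bar\lambda$ along $K$, and let $I=\{i:\bar\lambda_i>0\}$. By weak duality the value $f_I^*$ of $P_I$ is at least $\psi(\bar\lambda)=\psi_\infty$. Hence $P_I$ has a unique solution $x_I$. The convex function

$$G_I=\max\{f_0-f_I^*,\ f_i\ (i\in I)\}$$

has $\{G_I\le0\}=\{x_I\}$, so all its level sets are bounded. By Proposition 1, the upper limit of $G_I(x^k)$ along $K$ is at most zero. Consequently $x^k\to x_I$ along $K$.

It follows that the run is bounded and that $\{x^k\}$ has finitely many limit points. For each such point $y$, let $\Omega_y$ be the set of $\lambda$ such that $(y,\lambda)$ is a limit point of the run. These sets are nonempty and closed. They are disjoint, because we have just seen that $\lambda$ determines $y$. Their union is the set of limit points of $\{\lambda^k\}$, which is connected since $\{\lambda^k\}$ is bounded and $\lambda^{k+1}-\lambda^k\to0$. Hence there is only one such set, and $x^k$ converges to a point $y$.

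If $f_i(y)>0$, then $s_i^k$ is eventually bounded below by a positive number, and (3) gives $\lambda_i^k\to\infty$. This is impossible. So $y$ is feasible, and the run is successful by Proposition 1(d).

For the second assertion, let $H_I$ be the conjugate of the function equal to $f_0$ on the feasible set of $P_I$ and to $+\infty$ elsewhere. The perturbed problem $P_I$ has value $-H_I(u)$ and solution set $\partial H_I(u)$ [16, Th. 23.5]. The boundary of the convex set $\operatorname{dom}H_I$ has measure zero. At almost every interior point of this set $H_I$ is differentiable, and then $\partial H_I(u)$ is a single point [16, Ths. 25.1, 25.5]. It remains to take the union of the exceptional sets over the finitely many $I$. The choice $I=\{1,\dots,m\}$ shows that the perturbed problem again satisfies the assumptions of Section II.

Finally, the bound on $G$ in the proof of Proposition 1 shows that $f_0$ grows at least linearly on the feasible set. Hence all small $u$ give a finite value. Q.E.D.

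The exceptional set of vectors $u$ does not depend on $\phi$, on $\{\varepsilon_k\}$ or on $\lambda^0$. Thus, for almost every perturbation, both the boundedness and the feasibility assumptions of [1] can be dropped even when $\varepsilon_k$ is constant. Proposition 5 describes what is required to drop the feasibility assumption for every problem.
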